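# Nearest neighbor tests of uniformity on spheres: which powers allow any number of neighbors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebner, Henze and Yukich proposed one-sided goodness-of-fit tests based on the $\alpha$th powers of the volumes of the first $J$ nearest neighbor balls, where $\alpha>0$ and $\alpha\ne1$. For testing uniformity on the $m$-sphere, we show that these tests are consistent against all densities for every choice of $J=J(n)$ if and only if $\alpha\le(3-m)/(2m)$. For any larger power and any $t\in(0,1)$, there is a smooth alternative against which the rejection probability tends to zero when $J/n\to t$. The main step is a sharp geometric inequality. Among all probability measures on the two-dimensional sphere, the uniform one alone maximizes the mean square root of the distance to the nearest fraction $t$ of the mass. For $t<1$, no larger power of the distance has this property.

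## 1 Introduction and summary

Goodness-of-fit tests based on a fixed number of nearest neighbors have a well developed limit theory (see [3], [5] and [19]). Growing orders have been studied for spacings on the line (see [12]) and for two-sample tests (see [14]). Nearest neighbor two-sample tests can also be asymptotically biased against local alternatives (see [4]).

Ebner, Henze and Yukich [10] introduced a family of tests on manifolds with two parameters, a power $\alpha\neq1$ and a number $J$ of neighbors. For fixed $J$, they proved consistency against sufficiently regular densities, and they asked for a theory in which $J$ grows. Their simulations show that adding neighbors can be harmful. Against a Kent alternative on the sphere, with $n=200$ and $\alpha=2$, the rejection rate is 88% for $J=3$ and 0% for $J=20$. No such loss appears in their tables for $\alpha=1/2$. We ask which powers are safe *whatever* the number of neighbors, and we answer this question for spheres of every dimension.

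Let $\sigma$ be the uniform probability measure on the unit sphere $\mathcal S^m\subset\mathbb R^{m+1}$, $m\ge1$. Densities are taken with respect to $\sigma$. Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$, and let $R_{i,k}$ be the Euclidean distance from $X_i$ to its $k$th nearest neighbor. For $H_0:\mu=\sigma$, the statistic of [10] is
$$T_{n,J}^{(\alpha)}=\sum_{i=1}^n\sum_{k=1}^J\big(n\kappa_mR_{i,k}^m\big)^\alpha,\qquad 1\le J\le n-1,$$
where $\kappa_m$ is the volume of the unit ball of $\mathbb R^m$ divided by the area of $\mathcal S^m$. Fix a level $\delta\in(0,1)$. If $\alpha<1$, the test rejects when $T_{n,J}^{(\alpha)}$ is below its null $\delta$-quantile. If $\alpha>1$, it rejects when $T_{n,J}^{(\alpha)}$ is above its null $(1-\delta)$-quantile.

Put $V(x,y):=\kappa_m|x-y|^m$. For any probability measure $\mu$ on $\mathcal S^m$ and $u,t\in(0,1]$, define
$$V_\mu(x,u):=\inf\{v\ge0:\ \mu\{y:V(x,y)\le v\}\ge u\},$$
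$$e_\alpha(\mu,u):=\int V_\mu(x,u)^\alpha\,\mu(dx),\qquad \Phi_\alpha(\mu,t):=\int_0^te_\alpha(\mu,u)\,du .$$
When $m\alpha=2$, the last quantity is proportional to the $\mu$-average of the squared distance to the measure $\mu$, in the sense of [8]. If $\mu_n$ is the empirical measure, then
$$T_{n,J}^{(\alpha)}=n^{2+\alpha}\,\Phi_\alpha\big(\mu_n,(J+1)/n\big).\tag{1.1}$$
Our question thus leads to the problem of whether $\sigma$ is extremal for $\Phi_\alpha(\cdot,t)$.

Section 2 shows that the critical power for both problems is
$$\alpha_m:=\frac{3-m}{2m}.$$
Thus $\alpha_1=1$, $\alpha_2=1/4$, and no positive power is safe when $m\ge3$. Section 3 compares the theory with the simulations in [10], and Section 4 lists open problems.

## 2 Main results

**Theorem 1.** *Let $m\in\{1,2\}$ and $0<\alpha\le\alpha_m$. For every $t\in(0,1]$ and every probability measure $\mu\ne\sigma$ on $\mathcal S^m$,*
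$$\Phi_\alpha(\mu,t)<\Phi_\alpha(\sigma,t).$$

**Theorem 2.** *Let $m\ge1$, $\alpha>\max(\alpha_m,0)$ and $t\in(0,1)$. There are spherical harmonics $g_-$ and $g_+$ of positive degree such that, for all sufficiently small $\varepsilon\ne0$,*
$$\Phi_\alpha\big((1+\varepsilon g_-)\sigma,t\big)<\Phi_\alpha(\sigma,t)<\Phi_\alpha\big((1+\varepsilon g_+)\sigma,t\big).$$

*Remarks.* (i) For $t=1$, the functional is a multiple of $\iint|x-y|^{p}\mu(dx)\mu(dy)$ with $p=m\alpha$. Björck [6] proved that $\sigma$ is its unique maximizer for $0<p<2$, in every dimension. Once any fraction of the farthest neighbors is discarded, this range shrinks to $0<p\le(3-m)/2$.

(ii) On $\mathcal S^2$ we have $V(x,y)=|x-y|^2/4$ and $V_\sigma(x,u)=u$. Hence any $n$ points on $\mathcal S^2$ satisfy
$$\sum_{i=1}^n\sum_{k=1}^JR_{i,k}^{1/2}<\frac{4\sqrt2}{5}\,n^{3/4}(J+1)^{5/4}.$$
Analogous sums with negative exponents and fixed $J$ are studied asymptotically in [13].

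(iii) The case $m=1$ of Theorem 1 is a continuous version of a classical convexity argument (see [11] and Section 5 of [13]). The substance of the theorem is the case $m=2$. The exponent $1/2$ also occurs in Pasenchenko's theorem [16] that $(1-|x|^{1/2})_+$ is positive definite on $\mathbb R^2$. Here, however, the truncation radius varies from point to point and depends on $\mu$. We therefore need a minorant that is positive definite jointly in position and radius, as in the bounds of [15] for packings with several radii. Lemmas 1 and 2 construct one explicitly.

**Theorem 3.** *Let $\alpha>0$ and $\alpha\ne1$.*

*(a) If $\alpha\le\alpha_m$ and $\mu\neq\sigma$ has a density, then there are $\vartheta<1$ and $C<\infty$, depending only on $\mu$, $\alpha$ and $\delta$, such that for all $n\ge2$ and all $1\le J\le n-1$,*
$$\mathbb E_\mu T_{n,J}^{(\alpha)}\le\vartheta\,\mathbb E_\sigma T_{n,J}^{(\alpha)},\qquad \mathbb P_\mu(\text{reject }H_0)\ge1-Cn^{-\min(1,\,2-2\alpha)}.$$

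*(b) If $\alpha>\alpha_m$ and $t\in(0,1)$, then there is a law $\mu\ne\sigma$ with a smooth positive density such that $\mathbb P_\mu(\text{reject }H_0)\to0$ whenever $J/n\to t$.*

*Remark.* Part (a) imposes no regularity on the density. Part (b) covers all three powers $\alpha\in\{1/2,2,5\}$ used in the power study of [10] on $\mathcal S^2$.

We begin the proofs with two identities. Since $V_\mu(x,\cdot)$ is the quantile function of $V(x,\cdot)$ under $\mu$,
$$\int_0^tV_\mu(x,u)^\alpha du=\max_{0\le v\le 2^m\kappa_m}\Big\{tv^\alpha-\int\big(v^\alpha-V(x,y)^\alpha\big)_+\,\mu(dy)\Big\},\tag{2.1}$$
and the maximum is attained at $v=V_\mu(x,t)$. The right-hand side is jointly continuous in $(x,t,\mu)$, with the weak topology on measures. By compactness, $\Phi_\alpha$ is jointly continuous.

Next, let $W\ge0$ be nonincreasing and integrable on $(0,1)$, and let $t_z$ be the length of $\{W>z\}$. With $\Phi_\alpha(\mu,0):=0$, Fubini's theorem gives
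$$\int_0^1W(u)\,e_\alpha(\mu,u)\,du=\int_0^\infty\Phi_\alpha(\mu,t_z)\,dz.\tag{2.2}$$

The two lemmas concern $m=2$ and $\alpha=1/4$. Let $P_\ell$ be the Legendre polynomial of degree $\ell\ge0$, and put
$$c(v):=v^{1/4},\qquad\lambda:=\ell(\ell+1),\qquad\chi_\ell(v):=\int_0^vP_\ell(1-2u)\,du,\qquad F_\ell(v):=\int_0^v\chi_\ell(u)c'(u)\,du.$$
Integrating Legendre's equation shows that $\chi_\ell$ solves
$$\phi''+\omega\phi=0,\qquad\omega(v):=\frac{\lambda}{v(1-v)}.\tag{2.3}$$
For $0<v<1$, let $\gamma_\ell(v,\cdot)$ be the solution of (2.3) with value $0$ and derivative $1$ at $v$. For $0<v\le w<1$, define
$$S_\ell(v):=\Big(1+\frac43\lambda v\Big)^{-1/4},\qquad N_\ell(v,w):=S_\ell(v)\int_v^w\gamma_\ell(v,u)\,c'(u)\,du.$$
In particular, $N_0(v,w)=\int_v^w(u-v)c'(u)\,du$.

Let $\mathcal C$ be the convex cone of sequences $(\int P_\ell\,d\nu)_{\ell\ge0}$, where $\nu$ is a finite nonnegative measure on $[-1,1]$. Every term of such a sequence is bounded in modulus by the term with $\ell=0$. The cone is closed under termwise limits, by weak compactness. It is also closed under termwise products, by the product formula for $P_\ell$.

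**Lemma 1.** *For $0<v\le w<1$, the sequences $(\gamma_\ell(v,w))_\ell$ and $(N_\ell(v,w))_\ell$ belong to $\mathcal C$.*

*Proof.* We use the positivity of the wave kernel on $\mathcal S^2$. For $0\le\tau\le\pi$, formula 22.13.11 of [1] reads
$$E_\ell(\tau):=\frac{\sin((\ell+\frac12)\tau)}{\ell+\frac12}=\int_{\cos\tau}^1\frac{P_\ell(x)}{\sqrt{2(x-\cos\tau)}}\,dx,$$
so $(E_\ell(\tau))_\ell\in\mathcal C$.

Write $v=\sin^2(r/2)$, and put $U_\ell(s):=\gamma_\ell(v,\sin^2(s/2))/\sqrt{\sin s}$ for $r\le s<\pi$. Equation (2.3) becomes
$$U_\ell''+\Big(\ell+\frac12\Big)^2U_\ell=\frac{3}{4\sin^2s}\,U_\ell,\qquad U_\ell(r)=0,\quad U_\ell'(r)=\frac12\sqrt{\sin r}.$$
Equivalently,
$$U_\ell(s)=\frac12\sqrt{\sin r}\,E_\ell(s-r)+\int_r^s\frac{3}{4\sin^2\tau}\,E_\ell(s-\tau)\,U_\ell(\tau)\,d\tau.$$
The Picard iterates of this Volterra equation, started at zero, converge for each $\ell$. For each $s$ they lie in $\mathcal C$, by its closure properties. This proves the first assertion.

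Positivity of the heat kernel gives $(e^{-\ell(\ell+1)\tau})_\ell\in\mathcal C$ for $\tau\ge0$. Since
$$S_\ell(v)=\frac1{\Gamma(1/4)}\int_0^\infty\tau^{-3/4}e^{-\tau}e^{-4\lambda v\tau/3}\,d\tau,$$
we have $(S_\ell(v))_\ell\in\mathcal C$. The second assertion follows. ∎

**Lemma 2.** *For each $\ell\ge0$ there is a continuous curve $Y_\ell$ from $[0,1]$ into a real Hilbert space such that*
$$\|Y_\ell(v)\|^2=F_\ell(v)\quad(0\le v\le1),\qquad\|Y_\ell(v)-Y_\ell(w)\|^2=N_\ell(v,w)\quad(0<v\le w<1).$$
*Moreover, $F_\ell(t)>0$ for $0<t\le1$.*

*Proof.* We drop the index $\ell$. We shall prove that a kernel is positive semidefinite by means of a matrix differential inequality, a standard device of linear systems theory (see [2]).

*Step 1: the matrix inequality.* Define the following functions of $v\in(0,1)$:
$$z:=\frac{4\lambda v}{3+4\lambda v},\qquad a:=v^{3/4}S,\qquad b:=-v^{3/4}S'=\frac{az}{4v},\qquad h:=\omega a-\frac{az(6-5z)}{8v^2},$$
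$$\Sigma:=\begin{pmatrix}a&b\\b&h\end{pmatrix},\qquad A:=\begin{pmatrix}0&1\\-\omega&0\end{pmatrix},\qquad D:=\Sigma'-A\Sigma-\Sigma A^\top.$$
We claim that $\Sigma$ and $D$ are positive semidefinite. The calculation uses only $0\le z<1$ and
$$vz'=z(1-z),\qquad va'=\frac{3-z}4\,a,\qquad v^2\omega=\frac{3z}{4(1-z)(1-v)}.$$
First, $a>0$ and
$$\det\Sigma=\frac{a^2}{v^2}\Big(v^2\omega-\frac{3z}4+\frac{9z^2}{16}\Big)\ge0.$$
Next, $b'=az(3-5z)/(16v^2)$, so
$$D_{11}=a'-2b=\frac{3a(1-z)}{4v},\qquad D_{12}=b'-h+\omega a=\frac{15az(1-z)}{16v^2}.$$
Finally, $D_{22}=h'+2\omega b$ is the sum of
$$(\omega a)'+2\omega b=\frac{3az}{4v^3(1-v)}\Big(\frac{v}{(1-v)(1-z)}-\frac14\Big)\ge-\frac{3az}{16v^3}$$
and
$$(h-\omega a)'=\frac{az(6+45z-45z^2)}{32v^3}.$$
Therefore
$$D_{22}\ge\frac{45az^2(1-z)}{32v^3},\qquad\det D\ge\frac{270-225}{256}\cdot\frac{a^2z^2(1-z)^2}{v^4}.$$
This proves the claim, and shows that $D$ is positive definite if $\ell\ge1$.

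*Step 2: a positive semidefinite kernel.* Let $\Psi(u,s)$ solve $\partial_u\Psi=A(u)\Psi$ with $\Psi(s,s)=I$. Its first row is $(-\partial_s\gamma(s,u),\gamma(s,u))$. With $\mathbf e:=(1,0)^\top$, define a symmetric kernel on $(0,1)^2$ by
$$K(s,u):=\mathbf e^\top\Psi(u,s)\Sigma(s)\mathbf e=-s^{3/4}\,\partial_s\{S(s)\gamma(s,u)\},\qquad s\le u.$$
Since $c'(s)=s^{-3/4}/4$ and $\gamma(u,u)=0$, integration first in $s$ gives
$$N(v,w)=2\int_v^w\!\!\int_v^wK(s,u)\,c'(s)c'(u)\,ds\,du.\tag{2.4}$$

Let $\varphi$ be bounded, measurable and zero outside $[\varepsilon,1-\varepsilon]$. Put $p(s):=\int_s^1\Psi(u,s)^\top\mathbf e\,\varphi(u)\,du$. Almost everywhere, $p'=-A^\top p-\varphi\mathbf e$, and so
$$(p^\top\Sigma p)'=p^\top Dp-2\varphi\,p^\top\Sigma\mathbf e.$$
Integrating over $[\varepsilon,1-\varepsilon]$, we obtain
$$\iint K(s,u)\varphi(s)\varphi(u)\,ds\,du=(p^\top\Sigma p)(\varepsilon)+\int_\varepsilon^{1-\varepsilon}p^\top Dp\,ds\ \ge0.\tag{2.5}$$
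Thus $2K$ defines a semi-inner product on bounded functions of compact support in $(0,1)$. Factor out its null space and take the completion. By (2.4), the element $c'\mathbf 1_{[v,w]}$ has squared norm $N(v,w)$.

*Step 3: the endpoints.* Lemma 1 gives $N(v,w)\le N_0(v,w)\le c(w)-c(v)$. Hence $Y(w):=\lim_{v\downarrow0}c'\mathbf 1_{[v,w]}$ exists and extends continuously to $[0,1]$, with $Y(0)=0$. It has the required increments.

For small $v<u$, reduction of order gives $\gamma(v,u)=\chi(v)\chi(u)\int_v^u\chi^{-2}$. As $v\downarrow0$, we have $\chi(v)\sim v$, so $\gamma(v,u)\to\chi(u)$. The solutions of (2.3) form a two-dimensional space, so this convergence holds for all $u\in(0,1)$. By Lemma 1, $|\gamma(v,u)|\le u-v$. Dominated convergence now gives
$$\|Y(w)\|^2=\lim_{v\downarrow0}N(v,w)=F(w).$$

It remains to prove $F(t)>0$, which is clear for $\ell=0$. Let $\ell\ge1$ and $t<1$, and take $\varphi=c'\mathbf 1_{[\varepsilon,t]}$ in (2.5), with $\varepsilon$ small. On $[t/2,t]$, the function $p$ is independent of $\varepsilon$ and is not identically zero. Hence $F(t)\ge2\int_{t/2}^tp^\top Dp\,ds>0$. For $t=1$, Rodrigues' formula gives, in Pochhammer notation,
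$$F_\ell(1)=-\int_0^1u^{1/4}P_\ell(1-2u)\,du=-\frac{(-1/4)_\ell}{(5/4)_{\ell+1}}>0.\qquad∎$$

*Proof of Theorem 1.* **The case $m=2$, $\alpha=1/4$.** Put $k_v(x,y):=(c(v)-c(V(x,y)))_+$. We have $x\cdot y=1-2V(x,y)$, and $V(x,\cdot)$ is uniform on $[0,1]$ under $\sigma$. The Legendre coefficients of $k_v$ are therefore $F_\ell(v)$. They are nonnegative and $k_v$ is continuous, so Abel summation yields
$$k_v(x,y)=\sum_{\ell\ge0}(2\ell+1)F_\ell(v)P_\ell(x\cdot y),\qquad\sum_{\ell\ge0}(2\ell+1)F_\ell(v)=c(v)\le1.$$

Extend $N_\ell$ to $[0,1]^2$ as $\|Y_\ell(v)-Y_\ell(w)\|^2$. This sequence still lies in $\mathcal C$, and $0\le N_\ell(v,w)\le2F_\ell(v)+2F_\ell(w)$. Hence $\sum(2\ell+1)N_\ell(v,w)P_\ell$ is a continuous function with the Legendre coefficients of a nonnegative measure, and so is nonnegative. Expanding the squared norms gives the key inequality
$$\frac{k_v(x,y)+k_w(x,y)}2\ \ge\ \sum_{\ell\ge0}(2\ell+1)\langle Y_\ell(v),Y_\ell(w)\rangle P_\ell(x\cdot y)\tag{2.6}$$
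for all $v,w\in[0,1]$ and $x,y\in\mathcal S^2$. The absolute values of the terms on the right sum to at most $1$.

Put $v_x:=V_\mu(x,t)$. Take $v=v_x$ and $w=v_y$ in (2.6), and integrate with respect to $\mu\otimes\mu$. Let $(g_{\ell j})_j$ be a real orthonormal basis, in $L^2(\sigma)$, of the spherical harmonics of degree $\ell$. The addition theorem gives
$$\iint k_{v_x}(x,y)\,\mu(dy)\mu(dx)\ge\sum_{\ell\ge0}I_\ell,\qquad I_\ell:=\sum_j\Big\|\int Y_\ell(v_x)g_{\ell j}(x)\,\mu(dx)\Big\|^2.\tag{2.7}$$
With $\bar Y:=\int Y_0(v_x)\,\mu(dx)$, we have
$$I_0=\|\bar Y\|^2=\|\bar Y-Y_0(t)\|^2+\int\{F_0(v_x)-N_0(v_x,t)\}\,\mu(dx).$$
Define
$$B(v):=\int_t^v(u-t)c'(u)\,du=F_0(v)-F_0(t)-t\,(c(v)-c(t)),$$
and note that $\Phi_{1/4}(\sigma,t)=tc(t)-F_0(t)$. Combining (2.1) and (2.7), we find
$$\Phi_{1/4}(\sigma,t)-\Phi_{1/4}(\mu,t)\ge\int\{B(v_x)-N_0(v_x,t)\}\,\mu(dx)+\|\bar Y-Y_0(t)\|^2+\sum_{\ell\ge1}I_\ell.\tag{2.8}$$
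If $v\ge t$, then $B(v)=N_0(v,t)$. If $v<t$, then
$$B(v)-N_0(v,t)=\int_v^t(t+v-2u)c'(u)\,du>0,$$
because $c'$ is strictly decreasing. So every term on the right of (2.8) is nonnegative.

Suppose that all these terms vanish. Then $v_x\ge t$ for $\mu$-almost all $x$, and
$$0=2\langle\bar Y-Y_0(t),Y_0(t)\rangle=\int\{F_0(v_x)-F_0(t)-B(v_x)\}\,\mu(dx)=t\int\{c(v_x)-c(t)\}\,\mu(dx).$$
Thus $v_x=t$ for $\mu$-almost all $x$, and $I_\ell=F_\ell(t)\sum_j(\int g_{\ell j}\,d\mu)^2$. Since $F_\ell(t)>0$, all harmonics of positive degree have $\mu$-integral zero. Hence $\mu=\sigma$.

**The case $m=2$, $\alpha<1/4$.** Concavity of $x\mapsto x^{4\alpha}$ gives
$$e_\alpha(\mu,u)-u^\alpha\le4\alpha\,u^{\alpha-1/4}\{e_{1/4}(\mu,u)-u^{1/4}\}.$$
Apply (2.2) to $\mu$ and $\sigma$ with $W(u)=u^{\alpha-1/4}\mathbf 1\{u<t\}$. By the previous case, the right-hand side has a negative integral over $(0,t)$.

**The case $m=1$.** Extend the quantile function of the angle to a nondecreasing function $\theta$ on $\mathbb R$ with $\theta(u+1)=\theta(u)+2\pi$. The map $e^{i\theta}$ carries Lebesgue measure on $[u-t/2,u+t/2]$ to a measure of mass $t$ that is dominated by $\mu$. Among all measures with these two properties, the smallest integral of $V(x,\cdot)^\alpha$ is the left-hand side of (2.1).

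The function $\psi(s):=(\frac2\pi\sin\frac s2)^\alpha$ is strictly concave on $[0,2\pi]$, and $\int_0^1|\theta(u+\tau)-\theta(u)|\,du=2\pi|\tau|$. By Jensen's inequality,
$$\Phi_\alpha(\mu,t)\le\int_{-t/2}^{t/2}\int_0^1\psi(|\theta(u+\tau)-\theta(u)|)\,du\,d\tau\le\int_{-t/2}^{t/2}\psi(2\pi|\tau|)\,d\tau=\Phi_\alpha(\sigma,t).$$
If equality holds, the periodic function $\theta(u)-2\pi u$ is invariant, up to null sets, under almost every small shift. It is then constant almost everywhere, and $\mu=\sigma$. ∎

*Proof of Theorem 2.* Put $\nu:=(m-1)/2$ and $\lambda_\ell:=\ell(\ell+m-1)$. Let $\rho(s)$ be the probability density on $[0,\pi]$ proportional to $\sin^{m-1}s$. Let $G_\ell(s)$ be the zonal harmonic of degree $\ell$, as a function of the geodesic distance $s$, with $G_\ell(0)=1$. Put
$$M_\ell(s):=\int_0^sG_\ell\,\rho,\qquad\psi(s):=\kappa_m^\alpha\,(2\sin(s/2))^{m\alpha}.$$
For $\ell\ge1$, the eigenvalue equation gives $M_\ell=-\rho G_\ell'/\lambda_\ell$. Define $r\in(0,\pi)$ by $M_0(r)=t$.

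Let $g$ be a real harmonic of degree $\ell\ge1$ with $\int g^2d\sigma=1$, and let $\mu=(1+\varepsilon g)\sigma$. By the Funk–Hecke formula, the cap with center $x$ and radius $s$ has mass $M_0(s)+\varepsilon g(x)M_\ell(s)$. So the left-hand side of (2.1) equals $H(\varepsilon g(x))$, where
$$H(\eta):=\int_0^{r_\eta}(t-M_0-\eta M_\ell)\,\psi'\,ds,\qquad M_0(r_\eta)+\eta M_\ell(r_\eta)=t.$$
Near $\eta=0$, the root $r_\eta$ is smooth, with derivative $-M_\ell(r)/\rho(r)$ at $0$. Also, $H'(\eta)=-\int_0^{r_\eta}M_\ell\psi'\,ds$. Expanding $\int H(\varepsilon g)(1+\varepsilon g)\,d\sigma$ gives
$$\Phi_\alpha(\mu,t)=\Phi_\alpha(\sigma,t)+\varepsilon^2Q_\ell+O(|\varepsilon|^3),\qquad Q_\ell:=\frac{\psi'(r)M_\ell(r)^2}{2\rho(r)}-\int_0^rM_\ell\,\psi'\,ds.\tag{2.9}$$
It suffices to show that $Q_\ell$ takes both signs.

On $(0,r]$, the function $\beta:=\rho\psi'$ is $s^{m\alpha+m-2}$ times a positive function that is smooth on $[0,r]$. The assumption $\alpha>\alpha_m$ says exactly that $m\alpha+m-2>\nu$. Thus $\beta(0+)=0$, and $s^{-\nu}\beta'(s)$ is integrable on $(0,r)$. Integration by parts yields
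$$-\lambda_\ell\int_0^rM_\ell\,\psi'\,ds=\beta(r)G_\ell(r)-\int_0^r\beta'G_\ell\,ds.$$
We use two classical estimates (see [18], Theorems 7.32.2 and 8.21.8). On $(0,r]$ we have $|G_\ell(s)|\le C(\ell s)^{-\nu}$. For fixed $s\in(0,\pi)$, we have
$$\ell^\nu G_\ell(s)=C_m(\sin s)^{-\nu}\cos\big((\ell+\nu)s-\nu\pi/2\big)+o(1),\qquad C_m>0.$$
Dominated convergence and the Riemann–Lebesgue lemma give $\int_0^r\beta'G_\ell\,ds=o(\ell^{-\nu})$. Moreover, $M_\ell(r)=O(\ell^{-\nu-1})$, because $M_\ell(s)$ is $m^{-1}\rho(s)\sin s$ times the normalized zonal harmonic of degree $\ell-1$ on $\mathcal S^{m+2}$.

With $\zeta_\ell:=\cos((\ell+\nu)r-\nu\pi/2)$ and a constant $C'>0$, it follows that
$$\ell^\nu\lambda_\ell Q_\ell=\begin{cases}C'\zeta_\ell+o(1),&m\ge2,\\[2pt] C'\{\zeta_\ell+\frac12(1-\zeta_\ell^2)\}+o(1),&m=1.\end{cases}$$
Since $0<r<\pi$, the limit points of $(e^{i\ell r})_\ell$ form a closed subgroup of the circle with at least three elements. This subgroup meets every closed arc of length $2\pi/3$. Hence $(\zeta_\ell)$ has a limit point in $[1/2,1]$ and one in $[-1,-1/2]$. For every $m$, the corresponding limits in the last display are positive and negative, respectively. ∎

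*Proof of Theorem 3.* Write $T=T_{n,J}^{(\alpha)}$.

(b) By (1.1) and the continuity of $\Phi_\alpha$, we have $n^{-2-\alpha}T\to\Phi_\alpha(\mu,t)$ almost surely under any law $\mu$. In particular, the critical value divided by $n^{2+\alpha}$ tends to $\Phi_\alpha(\sigma,t)$. In Theorem 2, take $\mu=(1+\varepsilon g_+)\sigma$ if $\alpha<1$, and $\mu=(1+\varepsilon g_-)\sigma$ if $\alpha>1$.

(a) Here $\alpha<1$. We first recall Stone's cone argument [17]. For every probability measure $\mu$, every $y\in\mathcal S^m$ and every $u\in(0,1]$,
$$\mu\{x:V(x,y)<V_\mu(x,u)\}\le Cu,\qquad e_1(\mu,u)\le Cu,\tag{2.10}$$
where $C$ depends only on $m$. To see this, cover $\mathbb R^{m+1}$ by finitely many cones with apex $y$ and angular diameter at most $\pi/3$. Suppose that $x$ lies in one of them and $V(x,y)<V_\mu(x,u)$. The points of that cone within distance $|x-y|$ of $y$ are also within that distance of $x$, so their mass is less than $u$. Each cone therefore contributes at most $u$. The second bound follows by integrating the first with respect to $\sigma(dy)$.

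*The mean.* Let $\mu\ne\sigma$ have density $f$. By Lebesgue's differentiation theorem, $V_\mu(x,u)/u\to1/f(x)$ as $u\downarrow0$, for $\mu$-almost all $x$. By (2.10), the $\alpha$th powers of these ratios are uniformly integrable. Hence
$$u^{-\alpha}e_\alpha(\mu,u)\to\int f^{1-\alpha}d\sigma<1,$$
while $u^{-\alpha}e_\alpha(\sigma,u)\to1$. The ratio $\Phi_\alpha(\mu,t)/\Phi_\alpha(\sigma,t)$ thus extends continuously to $t\in[0,1]$. By Theorem 1, its maximum $\vartheta$ is less than $1$.

The densities of the $J$ smallest order statistics of $n-1$ independent uniform variables on $(0,1)$ add up to the nonincreasing function
$$W(u)=(n-1)\,\mathbb P\big(\mathrm{Bin}(n-2,u)\le J-1\big).$$
Conditioning on $X_i$ and using the quantile transform, we get
$$\mathbb E_\mu T=n^{1+\alpha}\int_0^1W(u)e_\alpha(\mu,u)\,du.$$
Now (2.2) gives $\mathbb E_\mu T\le\vartheta\,\mathbb E_\sigma T$. Since $W\le n$, $\int W=J$ and $e_\alpha(\sigma,u)\ge u^\alpha/C$, we also have
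$$\mathbb E_\sigma T\ge nJ^{1+\alpha}/C.\tag{2.11}$$

*The variance.* The following bound holds under any density, so that distances are almost surely free of ties. Place any missing neighbor at distance $2$, and put $Z_i:=(n\kappa_mR_{i,J+1}^m)^\alpha$. Write $i\to j$ if $X_j$ is among the $J$ nearest neighbors of $X_i$. Applying (2.10) to $\mu_n$ with $u=(J+2)/n$ gives
$$\#\{i:i\to j\}\le CJ,\qquad\sum_iZ_i^{1/\alpha}\le CnJ.$$
For $J=n-1$, both bounds are trivial.

Let $T_j$ be the statistic with $X_j$ deleted and the scaling factor $n$ unchanged. Then $|T-T_j|\le JZ_j+\sum_{i\to j}Z_i$. The Efron–Stein inequality ([7], Theorem 3.1; see also [9]) and the Cauchy–Schwarz inequality give
$$\operatorname{Var}T\le\sum_j\mathbb E(T-T_j)^2\le CJ^2\,\mathbb E\sum_iZ_i^2.$$
If $\alpha\le1/2$, Jensen's inequality bounds $\sum_iZ_i^2$ by $CnJ^{2\alpha}$. If $\alpha>1/2$, the estimate $Z_i^{1/\alpha}\le Cn$ bounds it by $Cn^{2\alpha}J\le Cn^{2\alpha}J^{2\alpha}$. In view of (2.11),
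$$\operatorname{Var}T\le Cn^{-\min(1,\,2-2\alpha)}(\mathbb E_\sigma T)^2.$$

By Chebyshev's inequality, the critical value is at least $\mathbb E_\sigma T-(\operatorname{Var}_\sigma T/\delta)^{1/2}$. For all $n$ beyond a bound independent of $J$, this exceeds $\frac{1+\vartheta}2\mathbb E_\sigma T$. Chebyshev's inequality under $\mu$ then gives the asserted power bound. Enlarging $C$ covers the remaining $n$. ∎

## 3 Comparison with simulations

The coefficient $Q_\ell$ in (2.9) can be compared with Table 6 of the December 2016 arXiv version of [10], which reports rejection rates on $\mathcal S^2$ at level 5%. The comparison is only illustrative, since (2.9) concerns small perturbations and large samples.

To first order, a von Mises–Fisher density with small concentration is a perturbation of degree one. For $m=2$, (2.9) gives
$$Q_1=\alpha t^{\alpha+1}\Big\{\frac{(1-t)^2}2-\frac1{\alpha+1}+\frac t{\alpha+2}\Big\}.$$
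A test with $\alpha>1$ looks in the correct tail if $Q_1>0$, and a test with $\alpha<1$ does so if $Q_1<0$. The last four columns below are the percentages reported in [10] for $n=50$.

| $\alpha$ | correct tail for | $J/n=0.2$ | $0.3$ | $0.4$ | $0.5$ |
|---|---|---|---|---|---|
| $1/2$ | all $t$ | 17 | 23 | 27 | 31 |
| $2$ | $t<0.271\ldots$ | 8 | 3 | 2 | 1 |
| $5$ | $t<0.596\ldots$ | 27 | 26 | 20 | 11 |

The rate is below the nominal level in exactly those cells where $Q_1$ has the wrong sign. For $\alpha=1/2$, degree one causes no difficulty. Theorem 2 shows that, for each $t<1$, some higher degree does.

## 4 Conclusions and open problems

The tests of [10] for uniformity on $\mathcal S^m$ are consistent uniformly in the number of neighbors precisely for $\alpha<1$ on the circle and for $\alpha\le1/4$ on $\mathcal S^2$. In all other cases with $\alpha\ne1$, any limiting fraction of neighbors in $(0,1)$ leads to asymptotic power zero against some smooth alternative.

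We have not treated other manifolds, such as the flat torus used in [10], or non-uniform null densities. The value $\alpha_3=0$ suggests that a logarithmic statistic may satisfy an analogue of Theorem 1 on $\mathcal S^3$. It would also be useful to bound $1-\vartheta$ in Theorem 3 from below by a distance between $\mu$ and $\sigma$, since this would give separation rates valid for all $J$.

## References

[1] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*, National Bureau of Standards, 1964.

[2] B. D. O. Anderson, J. B. Moore and S. G. Loo, Spectral factorization of time-varying covariance functions, *IEEE Trans. Inform. Theory* 15 (1969).

[3] Yu. Baryshnikov, M. D. Penrose and J. E. Yukich, Gaussian limits for generalized spacings, *Ann. Appl. Probab.* 19 (2009).

[4] B. B. Bhattacharya, Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs, *Ann. Statist.* 48 (2020).

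[5] P. J. Bickel and L. Breiman, Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test, *Ann. Probab.* 11 (1983).

[6] G. Björck, Distributions of positive mass, which maximize a certain generalized energy integral, *Ark. Mat.* 3 (1956).

[7] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[8] F. Chazal, D. Cohen-Steiner and Q. Mérigot, Geometric inference for probability measures, *Found. Comput. Math.* 11 (2011).

[9] B. Efron and C. Stein, The jackknife estimate of variance, *Ann. Statist.* 9 (1981).

[10] B. Ebner, N. Henze and J. E. Yukich, Multivariate goodness-of-fit on flat and curved spaces via nearest neighbor distances, *J. Multivariate Anal.* 165 (2018); arXiv:1612.06601.

[11] L. Fejes Tóth, On the sum of distances determined by a pointset, *Acta Math. Acad. Sci. Hungar.* 7 (1956).

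[12] P. Hall, On powerful distributional tests based on sample spacings, *J. Multivariate Anal.* 19 (1986).

[13] D. P. Hardin, E. B. Saff and O. Vlasiuk, Asymptotics of $k$-nearest neighbor Riesz energies, arXiv:2201.00474.

[14] R. R. Kanekar, Power properties of the two-sample test based on the nearest neighbors graph, arXiv:2504.10719.

[15] D. de Laat, F. M. de Oliveira Filho and F. Vallentin, Upper bounds for packings of spheres of several radii, *Forum Math. Sigma* 2 (2014).

[16] O. Yu. Pasenchenko, Sufficient conditions for the characteristic function of a two-dimensional isotropic distribution, *Theory Probab. Math. Statist.* 53 (1996).

[17] C. J. Stone, Consistent nonparametric regression, *Ann. Statist.* 5 (1977).

[18] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[19] S. Zhou and S. R. Jammalamadaka, Goodness of fit in multidimensions based on nearest neighbour distances, *J. Nonparametr. Statist.* 2 (1993).
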